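# A SHORT PROOF THAT ENUMERATION PLUS GREEDY IS BEST FOR MAXIMIZING A NONDECREASING SUBMODULAR SET FUNCTION

Claude

*Autonomous unpublished manuscript*

Let $z$ be a nondecreasing submodular function on the subsets of an $n$-element set, with $z(\emptyset)=0$, accessible only through its values. We consider maximizing $z$ over sets of at most $K$ elements.

Nemhauser and Wolsey proved that, for fixed integers $0\le q<K$, the largest fraction of the optimum that can be guaranteed with $O(n^{q+1})$ function values is

$$1-\frac{K-q}{K}\left(1-\frac1{K-q}\right)^{K-q},$$

and that partial enumeration followed by greedy selection attains it. We give a short, self-contained proof for all $K$ and $q$. The worst-case function is one geometric expression capped at a constant, and its submodularity can be read from a two-line formula for its increments.

## 1. Introduction

Put $N=\{1,\dots,n\}$. For a real function $z$ on the subsets of $N$, the *gain* of an element $x\notin S$ is $\rho_x(S)=z(S\cup\{x\})-z(S)$. The function is *nondecreasing* if all gains are nonnegative, and *submodular* if each $\rho_x(S)$ is nonincreasing as $S$ grows. Write $\mathcal Z_n$ for the nondecreasing submodular functions with $z(\emptyset)=0$ and $z\not\equiv0$. The family $\mathcal P_K$ consists of the problems

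$$Z=\max\{z(S): S\subseteq N,\ |S|\le K\},\qquad z\in\mathcal Z_n .$$

We assume $n\ge K$, since otherwise $N$ itself is optimal.

An *algorithm* knows $n$ and $K$. It adaptively requests values $z(S)$, for sets of any size, and then outputs a feasible set. Its *performance measure* $J_K^A$ is the infimum of $z(\text{output})/Z$ over all instances and all runs. We write $f_K^A(n)$ for the largest number of values it requests on an instance with $n$ elements, and call it an $O(n^s)$ algorithm if $f_K^A(n)=O(n^s)$. Throughout, $0\le q<K$ and

$$k=K-q,\qquad \theta=1-\frac1k,\qquad \alpha_K^q=1-\frac kK\,\theta^k .$$

The main theorem of Nemhauser and Wolsey [7, Theorem 4.1] says that $\alpha_K^q$ is the best performance measure of an $O(n^{q+1})$ algorithm. Most of their proof concerns a family of worst-case functions, defined by ten equations and verified in an appendix with 42 lettered cases.

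The limiting bound $1-1/e$ has several later proofs. Vondrák [9] derives it from the symmetry gap. Explicit hard functions are given by Harshaw, Feldman, Ward and Karbasi [3], by Li, Liu and Vondrák [6, Appendix B], and by Feldman and Kuhnle [2] (see also [4]). These results concern growing $K$. For the exact constant $\alpha_K^q$ at each fixed $K$ and $q$, we know of no earlier proof other than that of [7].

In §2 we prove the guarantee for enumeration plus greedy. The worst-case functions are constructed in §3, which contains the simplification. The theorem follows in §4 by a union bound, and the bound $1-1/e$ is a corollary. In §5 we say which ingredients are inherited. No result from the literature is assumed.

## 2. The enumeration plus greedy algorithm $G(q)$

Start from each $q$-element subset of $N$ in turn, and $k$ times add an element of largest gain, breaking ties arbitrarily. Output the best of the resulting sets. (Stopping a pass when the largest gain is zero, as in [7], does not change its value.)

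This algorithm evaluates every set of cardinality $q+1$, and at most $\binom nq(kn+1)$ sets altogether. For fixed $K$, its number of function values therefore has exact order $n^{q+1}$. Its guarantee is due to Nemhauser, Wolsey and Fisher [8], and we include the standard argument.

**THEOREM 2.1.** *$J_K^{G(q)}\ge\alpha_K^q$ for $0\le q<K$.*

PROOF. Let $O$ be an optimal set with $|O|=K$. Insert its elements one at a time into the empty set. The $K$ gains sum to $Z$. Let $Q$ consist of $q$ elements whose gains were largest. Omitting the other elements cannot decrease these gains, so $z(Q)\ge qZ/K$. Equivalently, $Z-z(Q)\le kZ/K$.

Let $S$ be the current set at any step of the pass that starts from $Q$. Then $|O\setminus S|\le k$, and so

$$Z-z(S)\le z(S\cup O)-z(S)\le\sum_{x\in O\setminus S}\rho_x(S)\le k\max_{x\notin S}\rho_x(S).$$

Thus each step multiplies $Z-z(S)$ by at most $\theta$. After $k$ steps, $Z-z(S)\le\theta^k kZ/K$. ∎

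## 3. A family of capped submodular set functions

Suppose $q\le K-2$, so that $0<\theta<1$. Fix a number $c$ with $0<c<K$, and then an integer $p\ge K$ with

$$K\theta^{p-K}\le K-c. \tag{3.1}$$

Neither $c$ nor $p$ depends on $n$.

Let $M\subseteq N$ with $|M|\le K$. As in [7], we call the elements of $M$ *special* and the others *plain*. For $S\subseteq N$ put $i=|S\cap M|$, $j=|S|$ and

$$t=\max\{i,\min\{j,q\}\},\qquad u=j-t=\min\{j-i,\max\{0,j-q\}\}. \tag{3.2}$$

Then $0\le t\le K$. Both $t$ and $u$ are nondecreasing in $S$, because $i$, $j$ and $j-i$ are. Define

$$w_M(S)=K-(K-t)\,\theta^{u},\qquad z_M(S)=\min\{c,\,w_M(S)\}. \tag{3.3}$$

The choice $M=\emptyset$ is allowed, and gives a function of $|S|$ alone. We need five properties.

PROPERTY 1: $z_M\in\mathcal Z_n$.

PROPERTY 2: If $|S\cap M|\le q+1$, then $z_M(S)=z_\emptyset(S)$.

PROPERTY 3: If $|S|>p$, then $z_M(S)=z_\emptyset(S)=c$.

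PROPERTY 4: If $|M|=K$, then $z_M(M)=c$.

PROPERTY 5: If $|S|\le K$, then $z_\emptyset(S)\le K\alpha_K^q$.

**THEOREM 3.1.** *For $q\le K-2$ and $c,p,M$ as above, the functions $z_M$ have Properties 1–5.*

PROOF. (1) Adding an element $x$ to $S$ raises exactly one of $t$ and $u$ by one. The gain in $w_M$ is $\theta^u$ if $t$ rises, and $\theta^u(K-t)/k$ if $u$ rises.

A special element raises $t$ unless $i<q\le j$. In that event $t=q$, so the two expressions coincide. A plain element raises $t$ when $j<q$, where $t<q$, and raises $u$ when $j\ge q$, where $t\ge q$. Hence

$$w_M(S\cup\{x\})-w_M(S)=
\begin{cases}
\theta^u, & x\in M,\\[2pt]
\theta^u\min\{1,(K-t)/k\}, & x\notin M.
\end{cases} \tag{3.4}$$

Both lines are nonnegative and nonincreasing in $t$ and $u$, so $w_M$ is nondecreasing and submodular. The gain in $z_M$ is the smaller of (3.4) and $\max\{0,c-w_M(S)\}$, so it too is nonnegative and nonincreasing in $S$. Finally, $z_M(\emptyset)=0$ and each singleton has value $\min\{c,1\}>0$.

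(2) If $i\le q$, then $t=\min\{j,q\}$, just as for $M=\emptyset$. If $i=q+1$, then $k-1=k\theta$ gives

$$w_M(S)=K-(k-1)\theta^{j-q-1}=K-k\theta^{j-q}=w_\emptyset(S).$$

(3) Here $u\ge p-K$, so $w_M(S)\ge K-K\theta^{p-K}\ge c$ for every $M$, by (3.1).

(4) At $S=M$ we have $t=K$, so $w_M(M)=K>c$.

(5) The function $w_\emptyset$ is nondecreasing, and equals $K-k\theta^k=K\alpha_K^q$ on sets of cardinality $K$. ∎

## 4. Number of function values needed to improve on $G(q)$

By Properties 2 and 3, only a set of bounded size containing at least $q+2$ special elements can distinguish $z_M$ from $z_\emptyset$. Such sets are hard to find.

**LEMMA 4.1.** *Let $q\le K-2$ and $J_K^A>\alpha_K^q$. There is an integer $p\ge K$, independent of $n$, such that for all $n\ge K$*

$$f_K^A(n)+1\ \ge\ B:=\frac{\binom n{q+2}}{\binom p{q+2}\binom K{q+2}}. \tag{4.1}$$

PROOF. Choose $c$ with $K\alpha_K^q/J_K^A<c<K$, and choose $p$ by (3.1). Suppose (4.1) fails for some $n$. Fix a run of $A$ on $z_\emptyset$, and list the sets it evaluates together with its output $T$. The list has fewer than $B$ members.

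Choose $M$ uniformly among the $K$-element subsets of $N$. A given set of cardinality $q+2$ lies in $M$ with probability $\binom K{q+2}/\binom n{q+2}$. So a given set of at most $p$ elements contains $q+2$ or more special elements with probability at most $1/B$. By Properties 2 and 3,

$$\Pr[z_M(S)\ne z_\emptyset(S)]\le 1/B\qquad\text{for every fixed } S\subseteq N .$$

By the union bound, some $M$ makes $z_M$ agree with $z_\emptyset$ on the whole list. The fixed run is then also a run of $A$ on $z_M$. By Properties 1 and 4, $z_M$ is an instance with optimal value $c$. Property 5 now gives

$$J_K^A\le\frac{z_M(T)}{c}=\frac{z_\emptyset(T)}{c}\le\frac{K\alpha_K^q}{c}<J_K^A,$$

a contradiction. ∎

**THEOREM 4.1** (Nemhauser and Wolsey). *Fix $0\le q<K$. Every $O(n^{q+1})$ algorithm $A$ for $\mathcal P_K$ satisfies $J_K^A\le\alpha_K^q$. The algorithm $G(q)$ uses $\Theta(n^{q+1})$ function values and satisfies $J_K^{G(q)}=\alpha_K^q$.*

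PROOF. If $q=K-1$, then $\alpha_K^q=1$ and the first assertion is trivial. Otherwise it follows from Lemma 4.1, since $B$ has order $n^{q+2}$. The function values used by $G(q)$ were counted in §2. The first assertion therefore applies to $G(q)$, and Theorem 2.1 gives equality. ∎

Now let $\mathcal P$ be the family of problems in which the cardinality bound $K\le n$ is part of the input. Performance and number of function values are then taken in the worst case over $K$ as well. The second theorem of [7] follows at once.

**THEOREM 4.2** (Nemhauser and Wolsey). *An algorithm for $\mathcal P$ whose number of function values is bounded by a polynomial in $n$ has performance measure at most $1-1/e$. The greedy algorithm $G(0)$ attains this measure with $O(n^2)$ values.*

PROOF. Suppose the algorithm uses $O(n^{q+1})$ values. For each fixed $K>q$ it restricts to an $O(n^{q+1})$ algorithm for $\mathcal P_K$. Its performance measure is thus at most $\alpha_K^q$, which tends to $1-1/e$ as $K\to\infty$. The greedy algorithm uses at most $n^2+1$ values, and its performance measure is $\inf_K\alpha_K^0=1-1/e$. ∎

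## 5. Discussion

The plan of hiding $K$ special elements, and the list of properties to aim for, come from [7]. So do the values of $w_M$ on feasible sets: for $|M|=K$ and $|S|\le K$, they agree up to scale with those of the function $v_{q+1}^K$ defined there. Products of a geometric factor and a factor linear in the overlap with a hidden set also occur in [3]. Capping a function to make large sets uninformative is a known device, used for example in [5] and [4, Theorem 1.4]. Comparing with a run on a symmetric reference function is standard [1, 9].

The contribution here is to show that these ingredients give the exact theorem for fixed $K$ and $q$ with almost no verification. There are two reasons.

First, the functions of [7] leave the geometric formula and pass through two further ranges, in order to reach the full optimal value on all large sets. Most of the 42 cases concern these ranges and their boundaries. The theorem does not need them. A performance measure exceeding $\alpha_K^q$ does so by a margin independent of $n$. We can therefore keep the geometric formula everywhere and spend part of that margin on a cap. This affects the constant in (4.1), but neither the exponent $q+2$ nor the threshold $\alpha_K^q$.

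Second, the coordinates $(t,u)$ treat all $q$ together. We place the break in (3.2) at $q$, although $q+1$ special elements must be hidden. This makes the gain of a special element equal to $\theta^u$ everywhere. The remaining special element is hidden by the identity $k\theta=k-1$.

The cap makes $p$ depend, logarithmically, on the margin $J_K^A-\alpha_K^q$. This does not matter for Theorems 4.1 and 4.2, but the intermediate count in [7, Lemma 4.2] has no such dependence. The Appendix, which is not used above, recovers that count as well.

## Appendix

To remove the dependence on the margin, we continue $\theta^u$ linearly to zero instead of capping. Linear continuation appears in [7, (3.4)] and in [3]. The further range [7, (3.5)] turns out to be unnecessary.

**THEOREM A.1.** *Let $q\le K-2$ and $n\ge K$. If every run of $A$ on every $z\in\mathcal Z_n$ outputs a set of value greater than $\alpha_K^qZ$, then (4.1) holds with $p=3K-2q-4$.*

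This is the bound of [7], where the output is counted among the evaluated sets.

PROOF. Put $r=q+1$ and $m=K-r$, so that $\theta=m/(m+1)$ and $p=K+2m-2$. Let

$$h(u)=\begin{cases}\theta^u,&0\le u\le m,\\ \theta^m\max\{0,\,2-u/m\},&u>m,\end{cases}
\qquad d(u)=h(u)-h(u+1).$$

Then $m\,d(u)$ equals $\theta^{\min\{u+1,m\}}$ for $u<2m$, and is zero for $u\ge2m$. So $d$ is nonnegative and nonincreasing, and

$$h(u+1)\le m\,d(u)\le1. \tag{A.1}$$

Define $t,u$ by (3.2) with $r$ in place of $q$, and set $z_M(S)=K-(K-t)h(u)$. We check Properties 1–5 with $c=K$.

Properties 2 and 4 are immediate from the definition of $t$. If $j>p$, then $t=K$ or $u\ge2m$, which gives Property 3. Property 5 follows from Property 1 and $m\theta^m=k\theta^k$.

For Property 1, note that $z_M(\emptyset)=0$ and that every gain is $1$ while $j<r$. When $j\ge r$, a plain element gains $(K-t)d(u)$. A special element then gains $m\,d(u)$ if $i<r$, and $h(u)$ if $i\ge r$. Each of these three expressions lies in $[0,1]$ and is nonincreasing in $S$.

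It remains to consider enlarging a set with $j\ge r$ by one element that takes $i$ from $r-1$ to $r$. This raises $u$ by one, so the gain of another special element changes from $m\,d(u)$ to $h(u+1)$. By (A.1), it does not increase.

If (4.1) failed, the union bound in Lemma 4.1 would now give a run of $A$ on some $z_M$ with optimal value $K$ and output value at most $K\alpha_K^q$. This contradicts the hypothesis. ∎
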